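# Joint Activity Detection and Channel Estimation Under a Computation Budget: The Exact Trade-off for All Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A base station with $M$ antennas must find $K$ active devices among $N\gg K$, and estimate their channels, from Gaussian signatures of length $L$. Known fast receivers need longer signatures than exhaustive search does. We determine the whole trade-off between these two extremes when computation is measured by the number $T$ of matrix–vector products with the signature matrix. The converse covers every adaptive receiver and uses no hardness assumption. For a fixed array and arbitrary channels, each budget determines an explicit set of active devices, the *core*. Almost no device of the core can be detected, almost all the others can, and the optimal estimation error is the channel energy of the core. For isotropic channels of equal strength and total signal-to-noise ratio $\gamma$, the transition occurs at
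$$M\Big[(L-T)\frac{\gamma}{1+\gamma}+T\log(1+\gamma)\Big]=K\log\frac NK .$$
For Rayleigh fading with $M$ proportional to $\log(N/K)$, we prove an all-or-nothing transition along an explicit nonlinear surface in $(L,M,T)$.

**Index Terms**—Massive connectivity, computation–estimation trade-off, phase transition, matrix–vector complexity, first-order methods, massive MIMO.

## I. Introduction

In an Internet of Things (IoT) uplink, a few devices out of a large population wake up in each coherence block and send their signatures. The base station has little time to decide who is active and to estimate their channels. This joint activity detection and channel estimation (JADE) problem consumes three resources: signature symbols, antennas and computation.

Jiang, Shi, Zhang and Letaief [1] asked how these resources can be exchanged. They smooth a group-sparse convex program. More smoothing gives faster convergence and a worse estimate, which longer signatures can repair. This describes one family of algorithms, through upper bounds on its iteration count. It leaves the underlying question open: *what is the best accuracy that any receiver can reach with a given signature length and a given amount of computation?*

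We answer this question for sporadic traffic, $K/N\to0$. We measure computation by the operation that dominates the cost in [1], multiplication by the signature matrix.

### A. Related Work

The two ends of the trade-off are well studied. With unlimited computation, the signature length needed by a single-antenna receiver is the identification cost of [2] and the all-or-nothing threshold of [3]. Correlation detectors and convex programs need longer signatures, and the gap grows with the signal-to-noise ratio [4]. Evidence that such gaps are intrinsic comes from the overlap gap property [5] and from low-degree polynomials [6]. Multi-antenna receivers are analyzed in [7], [8].

Time–data trade-offs for particular convex methods appear in [1], [9]–[11]. The closest converse results are those of Celentano, Montanari and Wu [12] and Montanari and Wu [13]. They show that approximate message passing is optimal among first-order methods with Lipschitz updates and a *fixed* number of iterations, in proportional dimensions. For its optimality among polynomials of growing degree, see [14]. Lower bounds against arbitrary adaptive matrix–vector algorithms are known for principal components [15], least squares [16] and linear systems [17]. None of these works determines how the threshold moves as the budget grows from a few products to the whole matrix.

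Our proofs borrow several ideas. Tracking the overlap between queries and signal comes from [15]. We use Gaussian conditioning as in [18], the truncated second moment from channel resolvability [19], [20] (see also [3]), and Maurey's sampling argument [21]. When $T=L$, our core is the complement of the maximal decodable set of multiple-access theory [22]. The receiver of Section IV combines iterative hard thresholding [23] with a description-length penalty [24]. No result of [1] is used.

### B. Applications in IoT Systems

A latency or energy constraint limits how often a receiver can pass over the signature matrix. Our formulas convert such a limit into the shortest usable signature, or into the smallest usable array. When received powers are unequal, they also identify which devices will be missed. The limits apply to convex solvers, message passing, greedy pursuit and unrolled networks, provided that these reach the signature matrix only through products.

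### C. Contributions

- We prove a converse for all adaptive receivers and all budgets $0\le T\le L$ (Theorem 1). It reduces the receiver to a simple sketch, consisting of $T$ rows of the signature matrix and one matched filter.
- We find the exact phase transition in signature length, array size and budget for massive MIMO with Rayleigh fading (Theorem 2).
- For a fixed array and arbitrary channels, we find the optimal estimation error and the set of detectable devices at every budget (Theorem 3). The optimal receiver needs no channel statistics.

*Notations:* Logarithms are natural and $[K]=\{1,\dots,K\}$. We write $X^*$, $\|X\|$, $\|X\|_F$ and $\|X\|_0$ for the adjoint, the operator norm, the Frobenius norm and the number of nonzero rows. A *standard Gaussian* matrix has i.i.d. $\mathcal{CN}(0,1)$ entries. The density of $k$ independent Gaussian rows of covariance $\Sigma$ is $\phi_\Sigma(X)=\det(\pi\Sigma)^{-k}e^{-\operatorname{tr}X\Sigma^{-1}X^*}$. The constants $C,c>0$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

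## II. System Model and Problem Formulation

### A. System Model and Problem Formulation

The indices $j_1,\dots,j_K$ of the active devices are drawn uniformly without replacement from $[N]$. Put $S=\{j_1,\dots,j_K\}$. The channel of the $a$-th active device is the row $h_a$ of $H\in\mathbb C^{K\times M}$. Let $\Theta\in\mathbb C^{N\times M}$ have row $j_a$ equal to $h_a$, and zero rows elsewhere. The base station receives
$$Y=Q\Theta+W. \tag{1}$$
Here $Q\in\mathbb C^{L\times N}$ and $W\in\mathbb C^{L\times M}$ are standard Gaussian, and $j,H,Q,W$ are independent.

For $B\subset[K]$, let $H_B$ consist of the rows $h_a$ with $a\in B$. Let $\Theta_B$ be $\Theta$ with all rows outside $j(B)$ set to zero. Put
$$E_B=H_B^*H_B,\qquad \Sigma_B=I+E_B .$$

**Definition 1 (Receiver with Budget $T$).** The receiver sees $Y$ and requests at most $T$ products. Each is a right product $Qv$ or a left product $u^*Q$. A request may be any measurable, possibly randomized, function of $Y$ and the earlier answers. The receiver outputs an estimate $\hat\Theta$ and a set $\hat S\subset[N]$ with $|\hat S|\le K$.

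Since $L$ left products reveal $Q$, we take $0\le T\le L$. Throughout, $K\to\infty$ and $N/K\to\infty$, the latter arbitrarily slowly. We write
$$\Lambda=\log(N/K),\qquad n=K\Lambda .$$
Thus $n$ is the entropy of $S$ to leading order. We study two regimes.

- **Regime I (fixed array, arbitrary channels).** $M$ is fixed and $L/n$ is bounded away from $0$ and $\infty$. The matrix $H$ is deterministic, with $\|H\|\le b$ for a constant $b$. Random channels are covered by conditioning.
- **Regime II (massive MIMO, Rayleigh fading).** $M/\Lambda\to m\in(0,\infty)$, $M^2/K\to0$, $L/K\to\ell\in(0,\infty)$ and $T/K\to\tau$. The entries of $H$ are i.i.d. $\mathcal{CN}(0,\gamma/K)$ for a constant $\gamma>0$. We set $b=2\sqrt\gamma$, so that $\|H\|\le b$ w.h.p.

In both regimes $LM\asymp n$, $KM=O(n)$ and $M^2=o(L)$.

### B. Problem Analysis

*1) Phase transitions:* Left products are easy to understand. By rotation invariance, all directions orthogonal to the columns of $Y$ are equally informative. Right products are the difficulty, because they can cancel interference and so improve every later product. We show that cancellation requires the receiver to have confined a positive fraction of the active devices to a short list. We then show that, below the threshold, such a list cannot be found before cancellation has begun.

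*2) Computation and estimation trade-offs:* When powers are unequal, some groups of devices can be decoded and subtracted, which helps to decode the others. The estimation error is determined by the point at which this process stops. That point moves with $T$.

## III. Precise Phase Transition Analysis

### A. A Converse for Every Receiver

We need a slightly more general system. Fix $B\subset[K]$ and the indices $j$, and let
$$Y=Q\Theta_B+Z. \tag{2}$$
The rows of $Z$ are independent Gaussian vectors of covariance $\Sigma_0$, where $\frac12I\preceq\Sigma_0\preceq(1+b^2)I$. In Regime II we take $\Sigma_0=s_0I$. Under the *reference law* of (2), $Y$ is instead independent of $Q$ and has independent Gaussian rows of covariance $\Sigma_0+\mathbb EE_B$.

Subscripts $1$ and $2$ denote the first $T$ and the last $L-T$ rows of a matrix.

**Definition 2 (Sketch).** For $T\le L-M$, the $T$-sketch consists of $Y$, $Q_1$ and the matched-filter output $F=Q_2^*Y_2(Y_2^*Y_2)^{-1/2}$. We let $x_i$ denote column $i$ of $Q_1$ together with row $i$ of $F$.

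The sketch costs $T+M$ products. For $T=L-M$ it determines $Q$. Under the reference law the $x_i$ are independent standard Gaussian vectors, independent of $Y$. Under (2), the $x_i$ with $i\notin j(B)$ keep this law and are independent of $(Y,x_{j(B)})$.

For $D\subset B$, let $\mathcal L_D$ be the density of $(Y,x_{j(D)})$ under (2) with respect to the reference law. Put $\psi(u)=u-\log(1+u)$.

**Definition 3 (Information at Budget $T$).** Let $D\subset B$. In Regime I, with $\Sigma=\Sigma_0+E_B$,
$$\mathcal I_T(D|B;\Sigma_0)=(L-T)\operatorname{tr}(\Sigma^{-1}E_D)+T\log\frac{\det\Sigma}{\det(\Sigma-E_D)}. \tag{3}$$
In Regime II, with $s=s_0+\gamma|B|/K$,
$$\mathcal I_T(D|B;\Sigma_0)=M\max_{u\ge0}\Big\{|D|\,\psi\Big(\frac{\gamma(L+Tu)}{Ks}\Big)-T\psi(u)\Big\}. \tag{4}$$
We omit $\Sigma_0$ when it equals $I$.

The logarithm in (3) is at least the trace. Hence (3) is nondecreasing in $T$, and
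$$\mathcal I_T(D|B)\ge L\operatorname{tr}(\Sigma_B^{-1}E_D)\qquad\text{in Regime I}. \tag{5}$$

For random variables we write $X\lesssim X'$ if for every $\epsilon>0$ there is $c>0$ such that
$$\mathbb P\{X>X'+\epsilon n,\ \|H_B\|\le b\}\le e^{-cn}$$
for large $K$, uniformly in $D,B,T,\Sigma_0$. We write $X\approx X'$ if this holds in both directions.

**Lemma 1 (Information in the Sketch).** *Under (2), $\log\mathcal L_D\lesssim\mathcal I_T(D|B;\Sigma_0)$. If $D=B=[K]$ and $\Sigma_0=I$, the same holds with $\approx$.*

*Proof:* See Appendix A. ∎

Locating $|D|$ devices takes about $|D|\Lambda$ nats. The next theorem says that if the sketch falls short of this for every subset of a group, then no use of the budget finds the group.

**Theorem 1 (Converse).** *Fix $\delta,\varepsilon\in(0,1)$. Let $\mathcal C\subset[K]$ be deterministic, with $\mathcal C=[K]$ in Regime II. Suppose that*
$$\mathcal I_T(D|\mathcal C)\le(1-\delta)\Lambda|D|\quad\text{for all }D\subset\mathcal C. \tag{6}$$
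*Then every receiver with budget $T$ satisfies, w.h.p.,*
$$|\hat S\cap j(\mathcal C)|\le\varepsilon K,\qquad \|\hat\Theta-\Theta\|_F^2\ge\|H_{\mathcal C}\|_F^2-\varepsilon M. \tag{7}$$
*This remains true if only left products are charged to the budget, provided that the total number of products is at most $Ke^{o(\Lambda)}$. In Regime I the receiver may know $H$.*

*Proof:* See Appendix B. ∎

### B. Phase Transition for Massive MIMO

For $0<\nu<1$ define
$$J(\ell,\tau,\nu)=\max_{u\ge0}\big\{\psi(\nu(\ell+\tau u))-\tau\psi(u)\big\}. \tag{8}$$
The function $\psi$ is 1-Lipschitz on $[0,\infty)$. So the objective exceeds its value at $u=0$ by at most $\tau(\nu u-\psi(u))$. For $\nu$ bounded away from $1$, the maximum may therefore be taken over a fixed compact interval, and $J$ is continuous.

Since $|D|\le K$ and $\psi\ge0$, whenever $\gamma<s$ we have
$$\mathcal I_T(D|B;\Sigma_0)\le|D|\,M\,J(L/K,T/K,\gamma/s), \tag{9}$$
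with equality if $|D|=K$.

**Theorem 2 (Phase Transition Under a Budget).** *In Regime II, let $J=J(\ell,\tau,\frac{\gamma}{1+\gamma})$ and fix $\varepsilon>0$.*

*(a) If $mJ<1$, every receiver with budget $T$ satisfies, w.h.p.,*
$$|\hat S\cap S|\le\varepsilon K,\qquad\|\hat\Theta-\Theta\|_F^2\ge(1-\varepsilon)\|\Theta\|_F^2 .$$

*(b) If $mJ>1$, some receiver with budget $T+O(M^2)=T+o(K)$ satisfies, w.h.p.,*
$$|\hat S\triangle S|\le\varepsilon K,\qquad\big\|\hat\Theta-\mathbb E[\Theta\mid Y,Q,S]\big\|_F^2\le\varepsilon\|\Theta\|_F^2 .$$

*Proof:* For (a), inequality (9) gives (6) with $\mathcal C=[K]$ and some $\delta>0$. Apply Theorem 1, and note that $\|\Theta\|_F^2/M\to\gamma$ in probability. For (b), see Appendix C. ∎

On one side of the surface $mJ=1$, no receiver improves on the zero estimate. On the other side, a receiver matches an oracle that knows the active set and has no budget.

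## IV. Sharp Computation and Estimation Trade-offs for Arbitrary Channels

This section concerns Regime I.

### A. The Core and the Optimal Error

**Definition 4 (Core).** A set $B\subset[K]$ is *$\lambda$-stuck* if $\mathcal I_T(D|B)\le\lambda|D|$ for all $D\subset B$. The *core* $\mathcal C_T(\lambda)$ is the union of all $\lambda$-stuck sets.

**Proposition 1.** *The core $\mathcal C_T(\lambda)$ is $\lambda$-stuck.*

*Proof:* The determinant ratio in $\mathcal I_T(D|B)$ equals $\det(I+H_D\Sigma_{B\setminus D}^{-1}H_D^*)$. So both terms of $\mathcal I_T(D|B)$ decrease when $B$ grows. Let $B_1,B_2$ be stuck and let $D\subset B=B_1\cup B_2$. Put $D_1=D\cap B_1$ and $D_2=D\setminus B_1$. The traces add and the determinant ratios telescope, so
$$\mathcal I_T(D|B)\le\mathcal I_T(D_2|B)+\mathcal I_T(D_1|B\setminus D_2)\le\mathcal I_T(D_2|B_2)+\mathcal I_T(D_1|B_1)\le\lambda|D|.\quad∎$$

**Theorem 3 (Exact Computation–Estimation Trade-off).** *In Regime I, fix $\delta,\varepsilon\in(0,1)$ and let $\mathcal C^\pm=\mathcal C_T((1\pm\delta)\Lambda)$.*

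*(a) W.h.p., a receiver with budget $T$ detects at most $\varepsilon K$ devices of $\mathcal C^-$, and*
$$\|\hat\Theta-\Theta\|_F^2\ge\|H_{\mathcal C^-}\|_F^2-\varepsilon .$$

*(b) Algorithm 1 below, with $\lambda=(1+\delta/3)\Lambda$ and a large constant $k_0$, uses $T+O(1)$ products and no information on $H$ other than $b$. W.h.p. it makes at most $\varepsilon K$ false alarms, misses at most $\varepsilon K$ active devices outside $\mathcal C^+$, and satisfies*
$$\|\hat\Theta-\Theta\|_F^2\le\|H_{\mathcal C^+}\|_F^2+\varepsilon .$$

*Proof:* Part (a) follows from Proposition 1 and Theorem 1. For (b), see Appendix D. ∎

Expression (3) is homogeneous in $(L,T)$. The gap between $\mathcal C^-$ and $\mathcal C^+$ therefore amounts to rescaling $L$ and $T$ by a factor arbitrarily close to one.

**Proposition 2 (Equal Strengths).** *Suppose that $H^*H=\gamma I$ and that all rows of $H$ have the same norm. Put*
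$$f(e)=(L-T)\frac e{1+e}+T\log(1+e).$$
*Then $\mathcal C_T(\lambda)=[K]$ if $Mf(\gamma)\le\lambda K$, and $\mathcal C_T(\lambda)=\emptyset$ otherwise.*

*Proof:* The eigenvalues $e_i$ of $E_D$ lie in $[0,\gamma]$ and sum to $\gamma M|D|/K$. We have $\mathcal I_T(D|[K])=\sum_ig(e_i)$, where
$$g(e)=(L-T)\frac e{1+\gamma}-T\log\Big(1-\frac e{1+\gamma}\Big).$$
This function is convex, with $g(0)=0$ and $g(\gamma)=f(\gamma)$. Also $\mathcal I_T(D|D)=\sum_if(e_i)$, where $f$ is concave and $f(0)=0$. Therefore
$$\mathcal I_T(D|[K])\le Mf(\gamma)|D|/K\le\mathcal I_T(D|D),$$
which gives both claims. ∎

In this case, let $LM/n$ converge to a point strictly between $1/\log(1+\gamma)$ and $1+1/\gamma$. The least budget that permits detection is then
$$T^\star=(1+o(1))\,\frac{K\log(N/K)/M-L\gamma/(1+\gamma)}{\log(1+\gamma)-\gamma/(1+\gamma)}. \tag{10}$$

### B. An Optimal Receiver

Let $\mathcal X$ be the set of $N\times M$ matrices with $\|X\|_0\le K$, $\|X\|_F\le b\sqrt M$ and entries in $(\mathbb Z+i\mathbb Z)/(\Lambda\sqrt K)$. Let $\mathcal N$ be a $1/\Lambda$-net, of size $\Lambda^{O(1)}$, inside $\{I\preceq\Sigma\preceq(1+4b^2M)I\}$. Define
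$$\hat\Sigma(X)=\tfrac1L(Y-QX)^*(Y-QX),\qquad\hat\Phi(X)=L\log\det\hat\Sigma(X)+\lambda\|X\|_0,$$
$$\begin{aligned}\hat\Phi(X|X')={}&-\max_{\Sigma\in\mathcal N}\log\phi_\Sigma(Y_1-Q_1X)+\lambda\|X\|_0\\&+\operatorname{Re}\operatorname{tr}\Big[\hat\Sigma(X')^{-1}(X-X')^*\big((L-T)(X-X')-2Q_2^*(Y_2-Q_2X')\big)\Big].\end{aligned}$$
The first line is the penalized likelihood of the rows that have been read. The second is a quadratic surrogate for the remaining rows.

> **Algorithm 1.**
> 1. Read $Q_1$ with $T$ left products, and set $X_0=0$.
> 2. For $k=0,\dots,k_0-1$, compute $QX_k$ and $Q_2^*(Y_2-Q_2X_k)$ with $2M$ products. Let $X_{k+1}$ minimize $\hat\Phi(\cdot|X_k)$ over $\mathcal X$.
> 3. Compute $QX_{k_0}$. Choose the $k<k_0$ that minimizes $\hat\Phi(X_k)-\hat\Phi(X_{k+1})$. Output $X_k$ and its row support.

### C. Discussion

One iteration of the smoothed dual method of [1] makes $M$ left products. In the setting of (10), that method needs at least $(1-o(1))T^\star/M$ iterations before it can improve on the zero estimate, whatever the smoothing parameter.

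Tuning does not change this. Outside an event that depends only on $H$, the failure probability in Appendix B is $e^{-cn}$, uniformly over receivers. By a union bound, Theorem 1 survives $o(n)$ bits of arbitrary side information about $(Q,\Theta,W)$.

The results have three limitations.

- The optimal receivers search exhaustively between products. The trade-off is exact for the number of products, and we claim no matching bound on running time.
- The total signal-to-noise ratio is bounded, so the noiseless case is not covered.
- In Regime II all devices have the same large-scale fading.

## V. Numerical Results

The numbers below are evaluations of the limiting formulas, not simulations.

### A. Phase Transitions

For $\gamma=10$, Proposition 2 and Theorem 2 give the following thresholds.

| $T/L$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| Regime I, equal strengths: least $LM/n$ | 1.100 | 0.780 | 0.605 | 0.494 | 0.417 |
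| Regime II, $L=K$: least $M/\Lambda$ | 3.81 | 3.33 | 2.85 | 2.39 | 1.96 |

### B. Computation and Estimation Trade-offs

Let $M=1$ and $L=0.4n$. Let half of the active devices share a total power of $95$ equally, and let the other half share a total power of $4$. By symmetry, the core is a union of these two classes.

The core contains both classes for $T/L<0.147$. It is the weak class for $0.147<T/L<0.556$, and it is empty beyond that. The optimal normalized errors in these three ranges are $1$, $4/99$ and $0$.

## VI. Conclusions

We determined the best detection and estimation performance in JADE at every matrix–vector budget, from a few products to the whole signature matrix. For a fixed array, each product upgrades one signature symbol from its matched-filter value to its full mutual information, and no adaptive strategy gains more. For large arrays the unknown fading makes the exchange nonlinear, as described by (8). The trade-off at a fixed activity ratio $K/N$ remains open.

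## Appendix A: Proof of Lemma 1

We use three standard facts.

**(G1)** Let $g$ be a standard Gaussian vector. If $\|A\|=O(1)$ and $\|A\|_F^2+\|v\|^2=O(n)$, then $\|Ag+v\|^2\approx\|A\|_F^2+\|v\|^2$. This is Gaussian concentration for the Lipschitz function $\|Ag+v\|$. We write $\mathrm{err}$ for any matrix with $\|\mathrm{err}\|_F^2\approx0$. Adding such a term does not affect (G1).

**(G2)** If $X$ has $k=O(L)$ independent Gaussian rows of covariance $\Sigma\preceq CI_M$, then $(X^*X)^{1/2}=\sqrt k\,\Sigma^{1/2}+\mathrm{err}$.

To see this, recall two inequalities from [25]. The map $X\mapsto(X^*X)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm, and $\|A^{1/2}-A'^{1/2}\|^2\le\|A-A'\|$ for $A,A'\succeq0$. By the second, the mean squared error is at most $M\,\mathbb E\|X^*X-k\Sigma\|_F=O(M^2\sqrt L)=o(n)$. By the first, Gaussian concentration applies.

**(G3)** In Regime II, let $X$ be a standard Gaussian $T\times d$ matrix with $d\le K$, and let $0\le a\le C$. Then
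$$M\log\det\big(I+\tfrac aKX^*X\big)\approx M\min_{w>0}\big\{T(w-1-\log w)+d\log(1+aTw/K)\big\}.$$
The mean of the log-determinant is within $o(K)$ of the minimum, by the Marchenko–Pastur formula [26]. Uniformity follows by passing to subsequences, since both quantities are $o(K)$ when $T$ or $d$ is. The log-determinant is $O(1)$-Lipschitz in $X$, so a deviation of $\epsilon K$ has probability at most $e^{-cK^2}$.

*Known channels.* Put $\Sigma=\Sigma_0+E_B$, $\Sigma'=\Sigma-E_D$, $\bar\Sigma=\mathbb E\Sigma$ and $d=|D|$. Let $Q_{1D}$ be the columns of $Q_1$, and $F_D$ the rows of $F$, indexed by $j(D)$. Given $H$, Gaussian regression of $Q_2$ on $Y_2$ yields
$$Y_1=Q_{1D}H_D+\Gamma'\Sigma'^{1/2},\qquad F_D=H_D\Sigma^{-1}(Y_2^*Y_2)^{1/2}+\Omega^{1/2}\Gamma,$$
where $\Omega=I-H_D\Sigma^{-1}H_D^*$. The matrices $\Gamma,\Gamma'$ are independent standard Gaussians, independent of $(H,Q_{1D},Y_2)$.

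The matrix $I-\Omega^{1/2}$ has rank at most $M$ and norm at most one. So (G1) and (G2) give
$$F_D=\sqrt{L-T}\,H_D\Sigma^{-1/2}+\Gamma+\mathrm{err}. \tag{11}$$

Let $\mathcal L_D^H$ be the conditional density of $(Y,x_{j(D)})$ given $H$, with respect to the reference law. Then
$$\log\mathcal L_D^H=\log\frac{\phi_\Sigma(Y)}{\phi_{\bar\Sigma}(Y)}+\log\frac{\phi_{\Sigma'}(Y_1-Q_{1D}H_D)}{\phi_\Sigma(Y_1)}+\big(\|F_D\|_F^2-\|\Gamma\|_F^2-M\log\det\Omega\big).$$
By (G1), the second term is $\approx T\log(\det\Sigma/\det\Sigma')$. Since $\det\Omega=\det\Sigma'/\det\Sigma$, we have $M\log\det\Omega=O(M^2)=o(n)$. By (11), the third term is therefore $\approx(L-T)\operatorname{tr}(\Sigma^{-1}E_D)$.

In Regime I the first term vanishes and $\mathcal L_D=\mathcal L^H_D$. This proves the lemma there.

*Rayleigh channels.* Now $\bar\Sigma=sI$. Put
$$s'=s-\gamma d/K,\qquad r=\gamma(L-T)/(Ks).$$
Apply (G2) to $\sqrt KH_B$ and $\sqrt KH_{B\setminus D}$. On $\|H_B\|\le b$, this gives $L\|\Sigma-sI\|_F^2\approx0$ and $L\|\Sigma'-s'I\|_F^2\approx0$. By (G1), the first term above is $\approx L(\operatorname{tr}(\Sigma/s)-M-\log\det(\Sigma/s))\approx0$. Hence
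$$\log\mathcal L_D^H\approx M\big(dr+T\log(s/s')\big). \tag{12}$$
The same estimates and (11) give
$$O:=\begin{bmatrix}Y_1/\sqrt{s'}\\F_D\end{bmatrix}=AH_D+\begin{bmatrix}\Gamma'\\\Gamma\end{bmatrix}+\mathrm{err},\qquad A:=\begin{bmatrix}Q_{1D}/\sqrt{s'}\\\sqrt{(L-T)/s}\,I_d\end{bmatrix}.$$

Given $A$, let $q(O|H_D)$ and $q(O)$ be the conditional and marginal densities of this Gaussian model without the term $\mathrm{err}$. Define
$$\iota=\log\frac{q(O|H_D)}{q(O)}=M\log\det\big(I+\tfrac\gamma KA^*A\big)+\big\|(I+\tfrac\gamma KAA^*)^{-1/2}O\big\|_F^2-\|O-AH_D\|_F^2 .$$
Both squared norms are $\approx(T+d)M$. By (12) and (G3),
$$\log\mathcal L_D^H-\iota\approx M\max_{w>0}\Big\{dr+T\log\frac s{s'}-T(w-1-\log w)-d\log\Big(1+r+\frac{\gamma Tw}{Ks'}\Big)\Big\}.$$
The substitution $w=(1+u)s'/s$ turns the right side into (4) with $u>-1$. Values $u<0$ are no better than $u=0$, so the right side equals (4).

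For fixed $(A,O)$, the average of $e^\iota$ over the prior of $H$ is one. Therefore $\mathbb E[e^\iota\mathcal L_D/\mathcal L_D^H]=1$. Markov's inequality gives $\log\mathcal L_D\lesssim\log\mathcal L_D^H-\iota$, which is the upper bound.

Finally, let $D=B=[K]$ and $\Sigma_0=I$, so that $s'=1$. The function $\hat{\mathcal L}=q(O)/(\phi_{sI}(Y_1)\phi_I(F_D))$ has mean one under the reference law. So $\mathbb E[\hat{\mathcal L}/\mathcal L_D]=1$, and $\log\hat{\mathcal L}\lesssim\log\mathcal L_D$. By (G1) and (11),
$$\log\hat{\mathcal L}+\iota=TM\log s+\|Y_1\|_F^2/s+\|F_D\|_F^2-\|O-AH\|_F^2\approx M(T\log s+Kr).$$
This agrees with (12), which proves the lower bound. ∎

## Appendix B: Proof of Theorem 1

By conditioning on its random seed, assume that the receiver is deterministic. It makes $\bar T\le Ke^{o(\Lambda)}$ products, of which at most $T$ are left products. This covers Definition 1, because $T\le L=O(K\Lambda)$. Put $T'=\min(T,L-M)$.

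### Step 0: Choice of constants

For every fixed $\zeta\in(0,1)$, w.h.p.,
$$\|H\|\le b,\qquad\|H_{B'}\|^2\le C\zeta\log(e/\zeta)\ \text{ for all }B'\subset\mathcal C\text{ with }|B'|\le\zeta K. \tag{13}$$
In Regime I, (5) and (6) with $D=\{a\}$ give $\|h_a\|^2\le(1+b^2)\Lambda/L=O(1/K)$, so (13) holds surely. In Regime II it follows from the Gaussian tail bound for the operator norm and a union bound over $B'$.

We claim that for sufficiently small constants $\theta,\omega>0$ and large $K$, every $B\subset\mathcal C$ with $|\mathcal C\setminus B|\le5\theta K$ satisfies
$$\mathcal I_{T'}(D|B;(1-\omega)I)\le|D|\Lambda\qquad(D\subset B), \tag{14}$$
$$\mathcal I_{L-M}(D|D;I+\mathbb EE_B)\le(1-\tfrac\delta2)|D|\Lambda\qquad(D\subset\mathcal C\setminus B). \tag{15}$$

*Regime I.* Put $\chi=2(\omega+\|H_{\mathcal C\setminus B}\|^2)$, which is small by (13). For every $D\subset B$, including $D=\emptyset$,
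$$\Sigma_{\mathcal C\setminus D}\preceq(1+\chi)\big((1-\omega)I+E_{B\setminus D}\big).$$
Use the form of the determinant ratio from Proposition 1, and the bound $\log\det(I+(1+\chi)X)\le(1+\chi)\log\det(I+X)$ for $X\succeq0$. The left side of (14) is then at most $(1+\chi)\mathcal I_T(D|\mathcal C)$. The left side of (15) is at most $L\operatorname{tr}(\Sigma_B^{-1}E_D)$, which by (5) is also at most $(1+\chi)\mathcal I_T(D|\mathcal C)$. Now apply (6).

*Regime II.* Put $\nu=\gamma/(1+\gamma)$. Condition (6) with $D=[K]$ gives $mJ(\ell,\tau,\nu)\le1-\delta$. In both (14) and (15), $\gamma/s$ is within $O(\theta+\omega)$ of $\nu$. So (14) follows from (9) and the continuity of $J$.

For (15), put $\beta=|D|/K\le5\theta$. We have $\max_{u\ge0}(\beta u-\psi(u))\le\beta^2$ when $\beta\le\frac12$, and $\psi$ is 1-Lipschitz. So the left side of (15) is at most
$$M|D|\Big(\psi\Big(\frac{\gamma L}{Ks}\Big)+\frac{\beta L}K\Big).$$
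Since $\psi(\nu\ell)\le J(\ell,\tau,\nu)$, (15) follows.

Fix such $\theta$ and $\omega$, with $\theta$ also small in terms of $\varepsilon$. A further small constant $\eta$ will be fixed in Step 5.

### Step 1: Overlap with the signal produces a short list

Let $V_t$ be the span of the vectors $v$ used in right products among the first $t$ products. Let $V_{\bar T+1}$ be spanned by $V_{\bar T}$, the columns of $\hat\Theta$, and the coordinate vectors $e_i$ with $i\in\hat S$. Let $P_t$ be the projector onto $V_t$. The receiver knows $V_{t+1}$ after $t$ products.

Choose $\zeta$ so that the bound in (13) is less than $(\eta^2/(16b))^2$, and put
$$\kappa=\min\{\theta\zeta/3,\ (\eta^2/(32b^2))^2\}.$$
Work on the event that (13) holds for both $\zeta$ and $5\theta$.

We mark devices of $\mathcal C$ at times $t=1,\dots,\bar T+1$. At time $t$, first mark every $a$ with $\|P_te_{j_a}\|\ge\kappa$. Then repeat the following round for as long as some set $B'$ of unmarked devices has $\|P_t\Theta_{B'}\|>\eta$.

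*A round.* Take $y$ in a fixed $\frac12$-net of the unit sphere of $\mathbb C^M$ such that $\vartheta=\Theta_{B'}y$ satisfies $\|P_t\vartheta\|>\eta/2$. Let $R$ contain each element of $B'$ independently with probability $\kappa$, and put $w=\kappa^{-1}P_t\Theta_Ry$. Then
$$\mathbb E|R|\le\kappa K,\qquad\mathbb E\|w-P_t\vartheta\|^2\le\kappa^{-1}\sum_{a\in B'}|h_ay|^2\|P_te_{j_a}\|^2\le\kappa b^2 .$$
By Markov's inequality we can fix $R$ with $|R|\le3\kappa K$ and $\|w-P_t\vartheta\|\le b\sqrt{3\kappa}$. In particular, $\|w\|\le2b$.

Let $\mathcal J(t,R,y)$ index the $\lceil K/\kappa\rceil$ entries of $P_t\Theta_Ry$ of largest modulus, with ties broken by index. Mark the set
$$B''=\{a\in B':j_a\in\mathcal J(t,R,y)\}.$$
Outside $\mathcal J(t,R,y)$ we have $|w_i|\le2b\sqrt{\kappa/K}$. Also $\sum_i|\vartheta_i|\le b\sqrt K$. Hence
$$\eta^2/4<\langle P_t\vartheta,\vartheta\rangle\le|\langle w,\vartheta\rangle|+b^2\sqrt{3\kappa}\le2b\|H_{B''}\|+4b^2\sqrt\kappa .$$
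Thus $\|H_{B''}\|\ge\eta^2/(16b)$, and (13) forces $|B''|>\zeta K$.

Consequently there are at most $1/\zeta$ rounds in all. Their sets $R$ contain at most $\theta K$ devices in total.

*Case 1: fewer than $2\theta K$ devices are ever marked.* Let $B$ be the set of unmarked devices. Then $\hat S\cap j(B)=\emptyset$ and $\|P_{\bar T+1}\Theta_B\|_F\le\eta\sqrt M$. If $\|\hat\Theta\|_F>2b\sqrt M$, the error bound in (7) is immediate. Otherwise,
$$\|\hat\Theta-\Theta\|_F^2\ge2\operatorname{Re}\langle\Theta-\hat\Theta,\Theta_B\rangle-\|\Theta_B\|_F^2\ge\|H_{\mathcal C}\|_F^2-M\|H_{\mathcal C\setminus B}\|^2-4b\eta M .$$
By (13), conclusion (7) holds when $\theta$ and $\eta$ are small.

*Case 2: the number of marked devices first reaches $2\theta K$ at time $t+1$.* Let $(t_i,R_i,y_i)$ be the rounds up to and including that time. Choose a set $D$ of $\lceil\theta K\rceil$ devices, marked by then, outside $\bigcup_iR_i$. Let $B$ consist of the devices that were unmarked after time $t$ and lie outside $D\cup\bigcup_iR_i$.

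Then $|\mathcal C\setminus B|\le5\theta K$ and $\|P_t\Theta_B\|\le\eta$. Moreover, $j(D)$ is contained in
$$\mathcal J=\{l:\|P_{t+1}e_l\|\ge\kappa\}\cup\bigcup_i\mathcal J(t_i,R_i,y_i). \tag{16}$$
The first set has at most $\kappa^{-2}\dim V_{t+1}$ elements, so $|\mathcal J|\le Ke^{o(\Lambda)}$.

There are $e^{O(K+M+\log(\bar T+2))}=e^{o(n)}$ possible labels $(t,B,D,(t_i,R_i,y_i)_i)$. Fix one, put $A=[K]\setminus B$, and define $\mathcal J$ by (16). This list is a function of $Y$, the first $t$ answers, and $(j_a,h_a)_{a\in A\setminus D}$. Define
$$\mathcal E=\{j(D)\subset\mathcal J,\ \|H_A\|\le b\},\qquad\mathcal G=\{\|P_t\Theta_B\|\le\eta,\ \|H_B\|\le b\}.$$
By a union bound over labels, it suffices to show that $\mathbb P(\mathcal E\cap\mathcal G)\le e^{-cn}$, uniformly in the label.

### Step 2: The list fails when $B$ is replaced by noise

Let $\mathbb P^\circ$ be the law under which $Y=Q\Theta_A+W^\circ$. Here $W^\circ$ is independent noise with row covariance $I+\mathbb EE_B$.

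Condition on $(j_a,h_a)_{a\in A\setminus D}$. Then $Y-Q\Theta_{A\setminus D}$ is system (2) for the set $D$, with $\Sigma_0=I+\mathbb EE_B$. The list $\mathcal J$ is a function of its $(L-M)$-sketch. Under the reference law of that system, $j(D)$ is independent of $\mathcal J$.

Split according to whether $\log\mathcal L_D$ exceeds $(1-\delta/2)|D|\Lambda+\delta\theta n/4$. Lemma 1 and (15) give
$$\mathbb P^\circ(\mathcal E)\le e^{-cn}+e^{(1-\delta/2)|D|\Lambda+\delta\theta n/4}\Big(\frac{Ke^{o(\Lambda)}}{N-K}\Big)^{|D|}\le e^{-c_1n} \tag{17}$$
for large $K$. The constant $c_1>0$ does not depend on $\eta$.

### Step 3: Replacing the receiver's answers by a sketch

In this step and the next, condition on $(j_a,h_a)_{a\in A}$ with $\|H_A\|\le b$. Write $W=\sqrt\omega\,W'+Z$, where $W'$ is standard Gaussian and $Z$ is independent with entry variance $1-\omega$. Pad $\Theta_B$ and the receiver's vectors $v$ with $M$ zero rows, and put
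$$\bar Q=[Q,\ W'],\qquad\bar\Theta_A=\begin{bmatrix}\Theta_A\\\sqrt\omega\,I\end{bmatrix},\qquad Y_B=\bar Q\Theta_B+Z .$$
Then $Y=\bar Q\bar\Theta_A+Y_B$. Under $\mathbb P^\circ$, we instead take $Y_B$ independent of everything else, with row covariance $\bar\Sigma=(1-\omega)I+\mathbb EE_B$.

Consider a simulator that knows $Y_B$ and $\bar\Theta_A$ and requests products with $\bar Q$, in four phases.

1. It makes left products with the columns of $Y_B$.
2. It makes right products with the columns of $\bar\Theta_A$, and so learns $Y$.
3. It runs the receiver for $t$ products.
4. It makes further left products until its left vectors span $\mathbb C^L$.

Each new vector is orthonormalized against the earlier ones on the same side, and is dropped if it lies in their span. Call the resulting vectors $u_1,\dots,u_L$ and $v_1,v_2,\dots$. Put $U=[u_1,\dots,u_L]$, and let $\bar P$ be the projector onto the span of the $v_k$.

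That span is the orthogonal sum of $V_t$ and the range of $\Psi=(I-P_t)\bar\Theta_A$. We have $\Psi^*\Psi\succeq\omega I$. Since $\bar\Theta_A^*\Theta_B=0$, we also have $\Psi^*\Theta_B=-\Theta_A^*P_t\Theta_B$. So on $\mathcal G$,
$$\|\bar P\Theta_B\|\le\eta':=(1+b/\sqrt\omega)\,\eta. \tag{18}$$

*Generating the matrix.* Under $\mathbb P^\circ$, given the earlier answers, the block of $\bar Q$ orthogonal to all earlier left and right vectors is still standard Gaussian. We may therefore generate $\bar Q$ as the requests arrive. We use an independent standard Gaussian matrix $G$ with rows $g_1,\dots,g_L$, and independent standard Gaussian vectors $\xi_k\in\mathbb C^L$.

Let $\Pi_i$ project onto the right vectors used before $u_i$. Let $\Pi'_k$ project onto the left vectors used before $v_k$. The new part of each answer is
$$u_i^*\bar Q(I-\Pi_i)=g_i(I-\Pi_i),\qquad(I-\Pi_k')\bar Qv_k=(I-\Pi'_k)\xi_k .$$
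These mutually orthogonal pieces exhaust $\bar Q$. Hence
$$\bar Q=UG+\Delta,\qquad\Delta=\sum_k(I-\Pi_k')\xi_kv_k^*-\sum_iu_ig_i\Pi_i .$$

*Bounding $\Delta\Theta_B$.* Condition on $\Theta_B$, which under $\mathbb P^\circ$ is independent of $(Y_B,G,\xi)$. Fix $X\in\mathbb C^{L\times M}$ with $\|X\|_F=1$. Summed in the order of the requests, $\operatorname{Re}\langle X,\Delta\Theta_B\rangle$ is a martingale with conditionally Gaussian increments. Its total conditional variance is at most
$$\tfrac12\sum_k\|v_k^*\Theta_BX^*\|^2+\tfrac12\sum_i\|\Pi_i\Theta_BX^*u_i\|^2\le\|\bar P\Theta_B\|^2 .$$
Apply the exponential martingale inequality, together with (18) and a $\frac12$-net of matrices $X$. For $\alpha\in(0,1)$ this gives
$$\mathbb P^\circ\big(\mathcal G,\ \|\Delta\Theta_B\|_F>\alpha\sqrt{LM}\big)\le5^{2LM}\exp\big(-\alpha^2LM/(8\eta'^2)\big). \tag{19}$$

*Two changes of measure.* On this probability space define
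$$\mathcal R=\frac{\phi_{(1-\omega)I}(Y_B-\bar Q\Theta_B)}{\phi_{\bar\Sigma}(Y_B)},\qquad\tilde{\mathcal R}=\frac{\phi_{(1-\omega)I}(Y_B-UG\Theta_B)}{\phi_{\bar\Sigma}(Y_B)} .$$
The measure $\mathcal R\,d\mathbb P^\circ$ gives $(j_B,H_B,\bar Q,Y_B)$ its true law, so we call it $\mathbb P$.

To interpret $\tilde{\mathcal R}$, choose a unitary matrix $U_0$ that depends on $Y_B$ only. Its first $M$ columns are $u_1,\dots,u_M$. Its first $T'+M$ columns span the columns of $Y_B$ together with $e_1,\dots,e_{T'}$. Then $U^*Y_B=U_0^*Y_B$, so $U$ may be replaced by $U_0$ in $\tilde{\mathcal R}$.

Put $\tilde Q=U_0G$. Under $\mathbb P^\circ$ this matrix is standard Gaussian and independent of $Y_B$. It follows that $\tilde{\mathbb P}=\tilde{\mathcal R}\,d\mathbb P^\circ$ is a probability measure. Under it, $(\tilde Q,Y_B)$ is system (2) with $\Sigma_0=(1-\omega)I$, and $\xi$ is independent of that system.

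Phases 1–3 use at most the first $T'+M$ rows of $G$. Therefore *$\mathcal E$ is determined by $\xi$ and the $T'$-sketch of $(\tilde Q,Y_B)$.*

*Comparison.* Put $Z=Y_B-\bar Q\Theta_B$. Outside a subset of $\mathcal G$ of $\mathbb P$-probability $e^{-cn}$, we have
$$\|Z\|_F^2\le2LM,\qquad\|Y_B\|_F^2\le2(1+b^2)LM.$$
The second bound gives $\mathcal R\le e^{CLM}$, which transfers (19) to $\mathbb P$. If also $\|\Delta\Theta_B\|_F\le\alpha\sqrt{LM}$, then
$$\log(\mathcal R/\tilde{\mathcal R})=\frac{\|Z+\Delta\Theta_B\|_F^2-\|Z\|_F^2}{1-\omega}\le8\alpha LM .$$
Thus, with $C$ and $c$ independent of $\alpha$ and $\eta$,
$$\mathbb P(\mathcal E\cap\mathcal G)\le e^{8\alpha LM}\,\tilde{\mathbb P}(\mathcal E,\|H_B\|\le b)+e^{-cn}+e^{(C-\alpha^2/(8\eta'^2))LM}. \tag{20}$$

### Step 4: In the sketch, $B$ behaves like noise

Let $j$ range over the possible placements of $B$. For $D'\subset B$, write $\mathcal L_{D'}(j)$ for the density of Lemma 1 evaluated at $(Y_B,x_{j(D')})$. Call $j$ *typical* if
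$$\mathcal L_{D'}(j)\le e^{|D'|\Lambda+c_1n/2}\quad\text{for all }D'\subset B .$$
By Lemma 1 and (14), the event that $\|H_B\|\le b$ and the true placement is atypical has $\tilde{\mathbb P}$-probability at most $2^Ke^{-cn}$.

Put $\mathcal Z=\mathbb E_j[\mathcal L_B(j)\mathbf 1\{j\text{ typical}\}]$. By the Cauchy–Schwarz inequality,
$$\tilde{\mathbb P}(\mathcal E,\|H_B\|\le b)\le2^Ke^{-cn}+\mathbb E^\circ[\mathbf 1_{\mathcal E}\mathcal Z]\le2^Ke^{-cn}+\big(\mathbb P^\circ(\mathcal E)\,\mathbb E^\circ\mathcal Z^2\big)^{1/2}.$$

To bound the second moment, take two placements $j,j'$ and let $D'=\{a\in B:j_a\in j'(B)\}$. Keep only the typicality constraint on $\mathcal L_{D'}(j)$. The variables $x_{j(B\setminus D')}$ do not appear in $\mathcal L_B(j')$, and integrating them out turns $\mathcal L_B(j)$ into $\mathcal L_{D'}(j)$. Since $\mathbb E^\circ\mathcal L_B(j')=1$, the pair contributes at most $e^{|D'|\Lambda+c_1n/2}$.

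For independent placements, a given $D'$ occurs with probability at most $(K/(N-K))^{|D'|}$. Therefore
$$\mathbb E^\circ\mathcal Z^2\le e^{c_1n/2}\sum_{D'\subset B}\Big(\frac N{N-K}\Big)^{|D'|}\le4^Ke^{c_1n/2}.$$

### Step 5: Conclusion

Average over $(j_a,h_a)_{a\in A}$, using Jensen's inequality and (17). Since $K=o(n)$, Step 4 yields
$$\tilde{\mathbb P}(\mathcal E,\|H_B\|\le b)\le e^{-c_2n},$$
where $c_2>0$ does not depend on $\alpha$ or $\eta$.

Choose $\alpha$ with $8\alpha LM\le c_2n/2$. Then choose $\eta$ so small that the last term of (20) is at most $e^{-LM}$ and Case 1 gives (7). Now (20) is at most $e^{-cn}$, as required. ∎

## Appendix C: Proof of Theorem 2(b)

*Detection.* We may assume $T\le L-M$, since this does not change $\tau$. The receiver acquires the $T$-sketch. In Regime II, $\mathcal L_{[K]}$ is symmetric in its arguments $x_i$. So it defines a score $\mathcal L(S')$ for every $K$-set $S'\subset[N]$. Let $\hat S$ maximize this score.

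Suppose that $S'\cap S=j(D)$. The $x_i$ outside $S$ have their reference law, so
$$\mathbb E[\mathcal L(S')\mid j,Y,x_S]=\mathcal L_D.$$
For $f\le K$ we have
$$\binom Nf\le e^{f\Lambda+K}. \tag{21}$$
Fix $\epsilon>0$. Combine Markov's inequality, Lemma 1, (9) and a union bound over the $2^K$ sets $D$. W.h.p., every $S'$ with $|S'\cap S|=\beta K$ satisfies
$$\log\mathcal L(S')\le n(1-\beta+\beta mJ+\epsilon),$$
while $\log\mathcal L(S)\ge n(mJ-\epsilon)$. For the maximizer this gives $(1-\beta)(mJ-1)\le2\epsilon$. Since $\epsilon$ is arbitrary, $|\hat S\triangle S|=o(K)$ w.h.p.

*Estimation.* Let $\Pi_{S'}$ be the coordinate projector onto $S'$, and put
$$G_{S'}=\Pi_{S'}Q^*\big(\tfrac K\gamma I+Q\Pi_{S'}Q^*\big)^{-1}.$$
Then $G_SY=\mathbb E[\Theta\mid Y,Q,S]$ and $\|G_{S'}\|\le\frac12\sqrt{\gamma/K}$. The difference $G_{S'}-G_S$ has rank at most $2|S'\triangle S|$.

W.h.p. $\|Q\Pi_S\|^2=O(K)$. Given such $(Q,S)$, the columns of $Y$ are independent Gaussian vectors with bounded covariance. By (G1), $K\|(G_{S'}-G_S)Y\|_F^2\approx0$ whenever $|S'\triangle S|=o(K)$. There are $e^{o(n)}$ such sets $S'$, so w.h.p.
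$$\|(G_{\hat S}-G_S)Y\|_F^2=o(M).$$

Finally, $G_{\hat S}Y$ minimizes $\|Y-QX\|_F^2+\frac K\gamma\|X\|_F^2$ over matrices supported on $\hat S$. A union bound with (21) gives $\max_{|S'|=K}\|Q\Pi_{S'}\|^2=O(K\Lambda)$ w.h.p. So this problem has condition number $O(M)$. Gradient descent reaches any fixed relative accuracy in $O(M)$ iterations of $2M$ products each. Since $\|G_{\hat S}Y\|_F^2=O(M)$ and $\|\Theta\|_F^2\asymp M$ w.h.p., the claim follows. ∎

## Appendix D: Proof of Theorem 3(b)

Condition on $j$. Define
$$\Sigma(X)=I+(\Theta-X)^*(\Theta-X),\qquad\Phi(X)=L\log\det\Sigma(X)+\lambda\|X\|_0,$$
$$\Phi(X|X')=T\log\det\Sigma(X)+(L-T)\big[\log\det\Sigma(X')+\operatorname{tr}\Sigma(X')^{-1}(\Sigma(X)-\Sigma(X'))\big]+\lambda\|X\|_0 .$$
By concavity of $\log\det$, we have $\Phi(X|X')\ge\Phi(X)$.

### Step 1: Uniform approximation

A volume bound shows that $\mathcal X$ contains $e^{O(K\log\Lambda)}=e^{o(n)}$ matrices with any given support. Let $\epsilon_K\to0$. Let $\mathcal X_0$ consist of the matrices in $\mathcal X$ with at most $\epsilon_KK$ nonzero rows outside $S$. By (21), $|\mathcal X_0|=e^{o(n)}$.

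For fixed $X$ and $X'$, the rows of $[Y-QX,\ Y-QX']$ are i.i.d. Gaussian with bounded covariance. By (G1) and a union bound, the following holds w.h.p. for all $X,X'\in\mathcal X_0$:

**(E)** The Gram matrices of the first $T$ and of the last $L-T$ of these rows are within $o(n)$ of their means.

Under (E), uniformly in $\Sigma\succeq I$,
$$-\log\phi_\Sigma(Y_1-Q_1X)=T\big(\log\det\pi\Sigma+\operatorname{tr}\Sigma^{-1}\Sigma(X)\big)+o(n). \tag{22}$$
The main term is least at $\Sigma=\Sigma(X)$, and $\mathcal N$ attains this minimum up to $o(n)$. It follows that, on $\mathcal X_0$,
$$\hat\Phi(X)=\Phi(X)+o(n),\qquad\hat\Phi(X|X')=\Phi(X|X')+a(X')+o(n), \tag{23}$$
where $a(X')$ does not depend on $X$.

### Step 2: Few false alarms

We show by induction that each $X_k$ has $o(K)$ nonzero rows outside $S$, w.h.p. Suppose that $X_k\in\mathcal X_0$ w.h.p.

Fix $X'\in\mathcal X_0$ and $X\in\mathcal X$. Write $X=X^\circ+\Xi$, where $X^\circ\in\mathcal X_0$ keeps the rows indexed by $S'=S\cup\operatorname{supp}X'$. Condition on $W$ and on the columns of $Q$ in $S'$, and assume (E) for the pair $(X^\circ,X')$. The rows of $Q\Xi$ are still i.i.d. Gaussian, with covariance $\Xi^*\Xi$.

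Put $R=Y_2-Q_2X'$ and $\hat\Sigma=\hat\Sigma(X')$. Integrating over $Q_1\Xi$ and $Q_2\Xi$ gives
$$\begin{aligned}\mathbb E\,e^{\hat\Phi(X^\circ|X')-\hat\Phi(X|X')+\lambda\|\Xi\|_0}\le{}&\frac{\sum_{\Sigma\in\mathcal N}\phi_{\Sigma+\Xi^*\Xi}(Y_1-Q_1X^\circ)}{\max_{\Sigma\in\mathcal N}\phi_\Sigma(Y_1-Q_1X^\circ)}\\&\times\exp\operatorname{tr}\big[\Xi\hat\Sigma^{-1}(R^*R-(L-T)\hat\Sigma)\hat\Sigma^{-1}\Xi^*\big].\end{aligned}$$
Both factors are at most $e^{o(n)}$, by (22) and (E). So $\hat\Phi(X|X')\le\hat\Phi(X^\circ|X')$ has probability at most $e^{-\lambda f+o(n)}$, where $f=\|\Xi\|_0$.

By (21), at most $e^{f\Lambda+o(n)}$ pairs $(X',X)$ have a given $f$. Since $\lambda=(1+\delta/3)\Lambda$, a union bound shows that the minimizer $X_{k+1}$ has $f=o(K)$ w.h.p. After enlarging $\epsilon_K$ finitely many times, all iterates lie in $\mathcal X_0$.

### Step 3: The missed devices are nearly stuck

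Fix $\epsilon>0$. We have $\Phi\ge0$ and $\Phi(0)=O(n)$. So for a large constant $k_0$, the output $X=X_k$ satisfies $\Phi(X_k)-\Phi(X_{k+1})\le\epsilon n/2$. By (23),
$$\Phi(X)\le\Phi(X''|X)+\epsilon n\quad\text{for all }X''\in\mathcal X_0. \tag{24}$$

Let $B$ be the set of $a\in[K]$ for which row $j_a$ of $X$ is zero. Then $\|X\|_0\ge K-|B|$, and $\Sigma(X)=\Sigma_B+E'$ for some $E'\succeq0$.

For $D\subset B$, let $X''$ be $\Theta_{([K]\setminus B)\cup D}$ rounded toward zero onto the grid. Then $X''\in\mathcal X_0$, $\|X''\|_0\le K-|B|+|D|$ and $\Sigma(X'')=\Sigma_{B\setminus D}+o(1)$. Inequality (24) becomes
$$T\log\frac{\det\Sigma(X)}{\det\Sigma_{B\setminus D}}+(L-T)\operatorname{tr}\Sigma(X)^{-1}(E'+E_D)\le\lambda|D|+2\epsilon n .$$
Take $D=\emptyset$ and argue as for (5). This gives $\operatorname{tr}E'\le C\epsilon$. Substituting back,
$$\mathcal I_T(D|B)\le\lambda|D|+C\epsilon n\quad\text{for all }D\subset B. \tag{25}$$

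### Step 4: From nearly stuck to the core

Put $\lambda'=(1+2\delta/3)\Lambda$. Let $D_0$ maximize $\mathcal I_T(D|B)-\lambda'|D|$ over $D\subset B$. The maximum is nonnegative, so (25) gives $|D_0|\le C\epsilon K/\delta$. Then (5) and (25) give $\operatorname{tr}E_{D_0}\le C\epsilon/\delta$.

Let $B'=B\setminus D_0$ and $D\subset B'$. By the maximality of $D_0$,
$$(L-T)\operatorname{tr}\Sigma_B^{-1}E_D+T\log\frac{\det\Sigma_{B'}}{\det\Sigma_{B'\setminus D}}=\mathcal I_T(D_0\cup D|B)-\mathcal I_T(D_0|B)\le\lambda'|D| .$$
Also $\Sigma_B\preceq(1+C\epsilon/\delta)\Sigma_{B'}$. Hence, for small $\epsilon$,
$$\mathcal I_T(D|B')\le(1+C\epsilon/\delta)\lambda'|D|\le(1+\delta)\Lambda|D|.$$
So $B'$ is $(1+\delta)\Lambda$-stuck, and $B'\subset\mathcal C^+$.

The receiver therefore misses at most $|D_0|\le C\epsilon K/\delta$ active devices outside $\mathcal C^+$, and
$$\|X-\Theta\|_F^2=\operatorname{tr}(E_{B'}+E_{D_0}+E')\le\|H_{\mathcal C^+}\|_F^2+C\epsilon/\delta .$$
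Taking $\epsilon$ small in terms of $\delta$ and $\varepsilon$ completes the proof. ∎
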